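\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Assu}{Assumption}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A Central Limit Theorem for All Isotropic Spherical Fields,\\ with Applications to Multi-Scale CUSUM Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
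\maketitle

\begin{abstract}
We prove that, on the sphere, isotropy alone implies a high-frequency central limit theorem. There is a fixed array of signs $\eps_{\ell m}$, and almost every array will do, such that the self-normalized sum $\sum\eps_{\ell m}a_{\ell m}$ over any set of high multipoles is asymptotically standard Gaussian, uniformly over all isotropic random fields. No moment, mixing or subordination condition is imposed. The statement is false when all signs are equal, and it is false on the circle for every choice of signs. As a consequence we obtain the limit theory of a signed version of the CUSUM statistic of Caponera, Marinucci and Vidotto for non-Gaussian fields, on high-frequency windows of arbitrary width. It includes a Brownian bridge limit without mixing in space or time, and a Gaussian calibration that is valid for a fixed number of observation times under arbitrary temporal dependence.
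\end{abstract}

\tableofcontents

\section{Introduction}

Spherical data in Climate Science and Cosmology often consist of few maps, each observed at high resolution. Inference must then draw on the many harmonic coefficients in the expansion
\[
Z(x)=\sum_{\ell=0}^\infty\sum_{m=-\ell}^{\ell}a_{\ell m}Y_{\ell m}(x),\qquad x\in\mathbb S^2,
\]
where the $Y_{\ell m}$ are the usual real spherical harmonics, see \cite{MPbook}. If $Z$ is isotropic and has finite variance, these coefficients are uncorrelated. However, they can be independent only in the Gaussian case \cite{BM}, so the classical limit theorems do not apply to them.

This difficulty is visible in the work of Caponera, Marinucci and Vidotto \cite{CMV}. To decide at which spatial scales the mean of a time dependent field has changed, they apply a CUSUM test to the series
\begin{equation}\label{eq:unsigned}
\sum_{\ell=\underline\ell}^{\overline\ell}\sum_{m=-\ell}^{\ell}a_{\ell m}(t),\qquad t=1,\dots,N.
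\end{equation}
Their Brownian bridge limit holds for a fixed window $\{\underline\ell,\dots,\overline\ell\}$. It comes entirely from averaging over time, and requires summable cumulants of every order. Our purpose is to find out what the sum over $(\ell,m)$ contributes: does it become Gaussian at small scales?

A simple example suggests that nothing general can be said. Rotate the single harmonic $Y_{\ell\ell}$ by a uniformly distributed rotation. The resulting field is isotropic and $\sum_m a_{\ell m}$ has variance one, yet this sum tends to zero in probability (Section \ref{sec:scenarios}). The example, though, depends on the signs of the $Y_{\ell m}$, which are a matter of convention. We show that under almost every other convention there is no counterexample at all. For almost every array of signs $\eps$ and all large $L$,
\begin{equation}\label{eq:headline}
\sup_{Z\text{ isotropic}}\ \sup_{\Lambda\subset[L,\infty)}\ \sup_{x\in\R}\left|\Prob\left(\frac{\sum_{\ell\in\Lambda}\sum_m\eps_{\ell m}a_{\ell m}}{\big(\sum_{\ell\in\Lambda}\sum_m a_{\ell m}^2\big)^{1/2}}\le x\right)-\Phi(x)\right|\le\frac{C}{(\log L)^{1/18}} .
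\end{equation}
Here $\Phi$ is the standard Gaussian distribution function, $\Lambda$ is finite, and the denominator is assumed not to vanish. The signs are frozen in \eqref{eq:headline}, and the probability refers to the field only. The field may be designed with full knowledge of $\eps$, and its only randomness may be the three angles of one rotation.

The high-frequency limit theorems we know of concern particular classes of fields. Marinucci and Peccati treat Gaussian subordinated fields \cite{MPclt,MPerg}. In \cite{MPerg} they also observe that Poincar\'e's lemma applies when $(a_{\ell m})_m$ is invariant under the whole orthogonal group $O(2\ell+1)$. Gaussian scale mixtures arise as limits in the recent models of \cite{BLM}, while the sparse fields of \cite{GM} show how far from Gaussianity an isotropic field can be. By \eqref{eq:headline}, in the direction $\eps$, invariance under the three-dimensional group $SO(3)$ already gives the conclusion of Poincar\'e's lemma.

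The closest results in probability have the quantifiers in the opposite order. By the theorems of Sudakov \cite{Sud} and Diaconis and Freedman \cite{DF}, see also \cite{Meckes}, most projections of a given high-dimensional law are nearly Gaussian, but the exceptional directions depend on the law. The almost sure central limit theorem of Salem and Zygmund \cite{SZ}, and its extensions by Angst and Poly \cite{AP} and by Gass \cite{Gass}, fix the amplitudes before the random weights are drawn. On the circle this order cannot be reversed. Uniformity over all directions is known for a large cloud of independent Gaussian vectors, see \cite{BaMe}. In our problem the cloud is the orbit of a single vector, and the field has as many free parameters as there are signs, so that a direct union bound fails. The proof overcomes this by using the non-commutativity of $SO(3)$.

Section \ref{sec:model} describes the model and Section \ref{sec:main} states the results. The proofs are in the appendices.

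\section{Model}\label{sec:model}

Let $G=SO(3)$, with Haar probability measure $dg$, and let $\|\cdot\|_p$ be the norm of $L^p(G)$. Put $d_\ell=2\ell+1$. A rotation $g$ acts on $a_\ell=(a_{\ell m})_m\in\R^{d_\ell}$ by the real orthogonal Wigner matrix $D_\ell(g)$, and on arrays $a=(a_\ell)_\ell$ by $D(g)=\bigoplus_\ell D_\ell(g)$. For a set $\Lambda$ of multipoles, $\cH_\Lambda$ denotes the finitely supported arrays that vanish outside $\Lambda$, with Euclidean product $\ip\cdot\cdot$ and norm $|\cdot|$. We write $\cH_{\ge L}$ when $\Lambda=\{L,L+1,\dots\}$. For any array $w$ we set
\[
X_{a,w}(g)=\ip{D(g)a}{w},\qquad F(a,w)=\int_G e^{iX_{a,w}(g)}\,dg .
\]

A family $b=(b_1,\dots,b_k)$ of random arrays with a common finite support is \emph{isotropic} if $D(g)b:=(D(g)b_1,\dots,D(g)b_k)$ has the law of $b$ for every $g$. Let $\mathcal I$ be the $\sigma$-field generated by the rotation invariant functions of $b$. By Fubini's theorem,
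\begin{equation}\label{eq:orbit}
\E[f(b)\mid\mathcal I]=\int_G f(D(g)b)\,dg\qquad\text{for all measurable } f\ge0 .
\end{equation}

\subsection{The null hypothesis}

We observe fields $T(\cdot,t)\in L^2(\mathbb S^2)$ for $t=1,\dots,N$. Let $\beta(t)\in\cH_\Lambda$ collect their harmonic coefficients in a finite window $\Lambda$, and let $\underline\ell=\min\Lambda$. Limits are taken along a sequence of models in which
\[
\underline\ell\to\infty .
\]
The window, the law of the field and $N$ may all change along the sequence. No relation between their rates is imposed.

\begin{Assu}[Null hypothesis $H_0$]\label{as:null}
We have $\beta(t)=\mu+a(t)$, where $\mu\in\cH_\Lambda$ is deterministic and $(a(1),\dots,a(N))$ is isotropic.
\end{Assu}

Neither stationarity in time nor the existence of moments is part of this assumption.

\subsection{Conditions on the spatial inner products}

For convergence in the Skorohod space we use one further condition. It involves only rotation invariant scalars.

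\begin{Assu}\label{as:gram}
There is $\sigma>0$, depending on the model, such that $c(t,t')=\ip{a(t)}{a(t')}/\sigma^2$ satisfies the following.
\begin{itemize}
\item[(a)] $\E c(t,t')=r(t-t')$, where $\sum_{\tau\in\mathbb Z}r(\tau)=1$ and $|r|\le\overline r$ for a fixed summable sequence $\overline r$.
\item[(b)] There are a fixed $K$ and a sequence $\eta\to0$ such that, for all intervals $I\subset\{1,\dots,N\}$,
\[
\sum_{t_1,\dots,t_4\in I}\big|\Cov\big(c(t_1,t_2),c(t_3,t_4)\big)\big|\le\eta|I|^2+K|I| .
\]
\end{itemize}
\end{Assu}

\subsection{The signed test statistic}

\begin{Def}
Let $\widehat\mu=N^{-1}\sum_t\beta(t)$ and $S_k=\sum_{t\le k}(\beta(t)-\widehat\mu)$. Define the Bartlett estimator
\[
\widehat\sigma^2=\frac1N\sum_{t,t'=1}^N\Big(1-\frac{|t-t'|}{q_N+1}\Big)_+\ip{\beta(t)-\widehat\mu}{\beta(t')-\widehat\mu},
\]
where the integers $q_N$ satisfy $q_N\to\infty$ and $q_N=o(N)$ as $N\to\infty$. For an array of signs $\eps$ and $s,s'\in[0,1]$, set
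\[
A_N(s)=\frac1{\widehat\sigma\sqrt N}\sum_{t=1}^{[Ns]}\sum_{\ell\in\Lambda}\sum_{m=-\ell}^{\ell}\eps_{\ell m}\big(\beta_{\ell m}(t)-\widehat\mu_{\ell m}\big),
\qquad
\Gamma_N(s,s')=\frac{\ip{S_{[Ns]}}{S_{[Ns']}}}{N\widehat\sigma^2}.
\]
Both are set to zero if $\widehat\sigma=0$, which happens only when $\beta(t)$ is constant in $t$.
\end{Def}

For $\eps\equiv1$ this is the statistic of \cite{CMV}, except that the sample autocovariances have divisor $N$.

\subsection{The alternative hypothesis}

The power of a linear statistic depends on how the change is oriented on the sphere. We allow an arbitrary spatial pattern, and average the power over its orientations.

\begin{Assu}[Alternative hypothesis $H_1$]\label{as:alt}
With $\mu$ and $a(t)$ as in Assumption \ref{as:null} and $\sigma$ as in Assumption \ref{as:gram},
\[
\beta(t)=\mu+\sigma\theta_N f(t/N)\,D(g_0)u+a(t).
\]
Here $\theta_N>0$, $u\in\cH_\Lambda$ is any unit vector, and $g_0$ is Haar distributed and independent of the noise. The function $f$ is fixed, bounded and piecewise continuous, and $f^\circ(s):=\int_0^sf-s\int_0^1f$ is not identically zero.
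\end{Assu}

\section{Main Results}\label{sec:main}

Below, ``almost every array of signs'' refers to independent fair signs. The letter $C$ denotes absolute constants that may change from line to line.

\begin{theorem}\label{thm:clt}
For almost every array of signs $\eps$ there are finite $L_\eps$ and $C_\eps$ such that the following hold.
\begin{itemize}
\item[(I)] For every $L\ge L_\eps$ and every isotropic random array $b$ in $\cH_{\ge L}$, almost surely on $\{b\neq0\}$,
\[
\sup_{x\in\R}\Big|\Prob\Big(\frac{\ip b\eps}{|b|}\le x\ \Big|\ \mathcal I\Big)-\Phi(x)\Big|\le C(\log L)^{-1/18}.
\]
\item[(II)] For every $L\ge L_\eps$ and every $a\in\cH_{\ge L}$,
\[
\big|F(a,\eps)-e^{-|a|^2/2}\big|\le C(1+|a|^2)(\log L)^{-1/6}.
\]
\item[(III)] With $p=2+1/36$, we have $\|X_{a,\eps}\|_p\le C_\eps|a|$ for every $a\in\cH_{\ge0}$.
\end{itemize}
\end{theorem}

For the rest of this section we fix one array $\eps$ with these properties. All statements below hold for this same array. The first consequence is that a central limit theorem is equivalent to a law of large numbers.

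\begin{Cor}\label{cor:gram}
Fix $k$ and a covariance matrix $\Sigma$. Let $(b_1,\dots,b_k)$ be isotropic families in $\cH_{\ge L}$, with $L\to\infty$. Then $(\ip{b_i}\eps)_{i\le k}$ converges in law to $\mathcal N(0,\Sigma)$ if and only if $\ip{b_i}{b_j}\to\Sigma_{ij}$ in probability for all $i,j$.
\end{Cor}

\begin{Rem}
Take any isotropic field with angular power spectrum $0<C_\ell<\infty$, and let $\widehat C_\ell=|a_\ell|^2/d_\ell$. Corollary \ref{cor:gram} gives
\[
\frac{\widehat C_\ell}{C_\ell}\to1\ \text{in probability}\quad\Longleftrightarrow\quad\frac{\sum_m\eps_{\ell m}a_{\ell m}}{\sqrt{d_\ell C_\ell}}\to\mathcal N(0,1)\ \text{in law}.
\]
Marinucci and Peccati \cite{MPerg} conjectured an equivalence between high-frequency ergodicity and Gaussianity for subordinated fields, with Gaussianity measured on $a_{\ell0}$. We do not decide that conjecture. With Gaussianity measured in the direction $\eps$, the equivalence holds for every field.
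\end{Rem}

Let $W$ be a Brownian bridge, and let $\Longrightarrow$ denote weak convergence in the Skorohod space on $[0,1]$.

\begin{theorem}\label{thm:null}
Let Assumption \ref{as:null} hold, and let $\underline\ell\to\infty$.
\begin{itemize}
\item[(I)] Suppose that $N\ge2$ is fixed and $\max_k|S_k|>0$ almost surely. Let $\zeta$ be an independent array of i.i.d.\ standard Gaussians. For $\gamma\in(0,1)$, let $\widehat c_{1-\gamma}$ be the $(1-\gamma)$-quantile of $\max_k|\ip{S_k}\zeta|$ given the data. Then
\[
\Prob\Big(\max_{k\le N}|\ip{S_k}\eps|>\widehat c_{1-\gamma}\Big)\to\gamma,
\]
uniformly over all such isotropic laws.
\item[(II)] Suppose that $N\to\infty$. The finite-dimensional distributions of $A_N$ converge to those of $W$ if and only if $\Gamma_N(s,s')\to s\wedge s'-ss'$ in probability for all $s,s'$.
\item[(III)] Suppose that $N\to\infty$ and Assumption \ref{as:gram} holds. Then $A_N\Longrightarrow W$. If finitely many disjoint windows of one isotropic field each satisfy these conditions, the corresponding statistics converge jointly to independent Brownian bridges.
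\end{itemize}
\end{theorem}

Thus, by part (I), a Gaussian multiplier bootstrap over the indices $(\ell,m)$ is valid although the coefficients may be deterministic functions of one another. Long memory, unit roots and infinite variance are all allowed there.

\begin{theorem}\label{thm:alt}
Let Assumptions \ref{as:gram} and \ref{as:alt} hold, and let $\underline\ell,N\to\infty$.
\begin{itemize}
\item[(I)] If $\sqrt N\theta_N\to\theta<\infty$, then $A_N\Longrightarrow W+\theta\xi f^\circ$, where $\xi$ is standard Gaussian and independent of $W$.
\item[(II)] If $\sqrt N\theta_N\to\infty$, then $\sup_s|A_N(s)|\to\infty$ in probability.
\end{itemize}
\end{theorem}

The limiting average power is therefore the same for every pattern $u$. In particular, no condition on the sum of the coefficients of $u$ is needed.

\begin{Rem}
We do not exhibit an explicit array $\eps$. We also do not claim that the logarithmic rates are sharp, and our constants are too large to give useful bounds at realistic resolutions.
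\end{Rem}

Theorem \ref{thm:clt} is proved in Appendix \ref{app:clt}, using the lemmas of Appendix \ref{app:lemmas}. The other statements are proved in Appendix \ref{app:cusum}.

\subsection{Three illustrations}\label{sec:scenarios}

\paragraph{Weak dependence in time.}
Let the noise be stationary, as in \cite{CMV}, with autocovariances $C_\ell(\tau)$, and let $\sigma^2=\sum_{\ell\in\Lambda}d_\ell\sum_\tau C_\ell(\tau)>0$. Suppose that
\[
\sum_{\ell\in\Lambda}d_\ell|C_\ell(\tau)|\le\sigma^2\overline r(\tau),\qquad
\sum_{\tau_1,\tau_2,\tau_3}\Big|\sum_{i,i'}\operatorname{cum}\big(a_i(0),a_i(\tau_1),a_{i'}(\tau_2),a_{i'}(\tau_3)\big)\Big|\le K\sigma^4,
\]
where $i,i'$ run over the pairs $(\ell,m)$ of the window. The quantity $\sigma^4\Cov(c(t_1,t_2),c(t_3,t_4))$ is the sum of a cumulant term and of
\[
\sum_{\ell\in\Lambda}d_\ell\big[C_\ell(t_1-t_3)C_\ell(t_2-t_4)+C_\ell(t_1-t_4)C_\ell(t_2-t_3)\big].
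\]
Hence Assumption \ref{as:gram} holds with $\eta=2(\sum_\tau\overline r(\tau))^2/d_{\underline\ell}$. Only cumulants of orders two and four enter.

\paragraph{A rigidly rotating pattern.}
Let $R_\vartheta$ be the rotation by $\vartheta$ about the polar axis, and let $g$ be Haar distributed. Take $\Lambda=\{\ell\}$, $u=d_\ell^{-1/2}(1,\dots,1)$ and $a(t)=D_\ell(gR_{2\pi t/d_\ell})u$. This field is isotropic and stationary, and its whole history is determined by $g$. For $N\le d_\ell$,
\[
\ip{a(t)}{a(t')}=d_\ell^{-1}\sum_m\cos\big(2\pi m(t-t')/d_\ell\big)=\mathbf 1_{\{t=t'\}} .
\]
So Assumption \ref{as:gram} holds with $\eta=K=0$, and $A_N\Longrightarrow W$ when $N\to\infty$.

\paragraph{Equal signs, and the circle.}
Let $u$ be the coefficient vector of $Y_{\ell\ell}$, which is a multiple of the real part of the complex harmonic of order $\ell$. After a rotation with Euler angles $(\alpha,\vartheta,\alpha')$, that harmonic has complex coefficients
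\[
e^{-i\ell\alpha'-im\alpha}\binom{2\ell}{\ell+m}^{1/2}\cos^{\ell+m}(\vartheta/2)\sin^{\ell-m}(\vartheta/2).
\]
For fixed $\vartheta\in(0,\pi)$ their moduli are unimodal in $m$, with maximum $O(\ell^{-1/4})$. The complex coefficients of $\sum_mY_{\ell m}$ are constant on $m>0$ and on $m<0$, up to a factor $(-1)^m$. Summation by parts therefore gives $\sum_m(D_\ell(g)u)_m\to0$ for almost every $g$.

Now let $a(t)=D_\ell(g_t)u$ with independent Haar rotations $g_t$. Assumption \ref{as:gram} holds with $\sigma=1$ and $\eta=2/d_\ell$. Yet if $N\to\infty$ slowly enough, the CUSUM process built on \eqref{eq:unsigned} tends to zero. The fixed-window theorem of \cite{CMV} thus does not extend to high frequencies without a change of weights.

On the circle no signs work. Given $\eps$, take Fourier coefficients proportional to $\eps$ on the frequencies $L\le|n|<2L$ and apply a uniform translation. The normalized signed sum is a Dirichlet-type kernel of unit $L^2$ norm evaluated at a uniform point, and it tends to zero in probability.

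\appendix

\section{Three Auxiliary Lemmas}\label{app:lemmas}

For $h\in L^2(G)$ put $\widehat h(\ell)=\int h(g)D_\ell(g)\,dg$ and $\widehat h=\bigoplus_\ell\widehat h(\ell)$. Let $\chi_\ell=\tr D_\ell$; these characters are orthonormal. We extend $\ip\cdot\cdot$ bilinearly to complex vectors, while $|\cdot|$ is the Hermitian norm. Schur's orthogonality relations give, for any $d_\ell\times d_\ell$ matrix $B$,
\begin{equation}\label{eq:schur}
\begin{gathered}
\|X_{a,w}\|_2^2=\sum_\ell\frac{|a_\ell|^2|w_\ell|^2}{d_\ell},\qquad
\int|BD_\ell(g)^{\top}y|^2dg=\frac{\|B\|_\HS^2|y|^2}{d_\ell},\\
\sum_\ell d_\ell\|\widehat h(\ell)\|_\HS^2=\|h\|_2^2 .
\end{gathered}
\end{equation}
In particular,
\begin{equation}\label{eq:bessel}
|\widehat h\,a|^2\le\|h\|_2^2\,\max_\ell\frac{|a_\ell|^2}{d_\ell}.
\end{equation}

The first lemma says that a random rotation spreads any vector over many coordinates.

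\begin{Lem}\label{lem:spread}
For $a\in\R^{d_\ell}$ we have $\int\sum_m(D_\ell(g)a)_m^4\,dg\le Cd_\ell^{-1/3}|a|^4$.
\end{Lem}

\begin{proof}
Let $|a|=1$ and $\phi(z)=\ip a{D_\ell(z)a}$. For $x=D_\ell(g)a$,
\[
\phi(g^{-1}R_\vartheta g)=x_0^2+\sum_{m>0}(x_m^2+x_{-m}^2)\cos m\vartheta .
\]
Hence $\sum_mx_m^4\le\frac2\pi\int_0^\pi\phi(g^{-1}R_\vartheta g)^2d\vartheta$. Weyl's integration formula gives
\[
\int_0^\pi\int_G\phi(g^{-1}R_\vartheta g)^2\,dg\,\frac{1-\cos\vartheta}\pi\,d\vartheta=\|\phi\|_2^2=\frac1{d_\ell}.
\]
Use this on $\vartheta\ge d_\ell^{-1/3}$, and use $|\phi|\le1$ on the remaining interval.
\end{proof}

The second lemma bounds a supremum through relative entropy. This is the PAC-Bayesian device used, for instance, in \cite{AC}.

\begin{Lem}\label{lem:entropy}
Let $\nu_0$ be a probability measure on some space, and let $U$ be a measurable map from that space to $\mathbb C^n$. Let $\mathcal P$ be a family of probability measures $\nu$ with relative entropy $\mathrm{KL}(\nu\|\nu_0)\le H$ and with $\int|U|^2d\nu\le V$. If $v'$ is standard Gaussian in $\R^n$, then
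\[
\E\sup_{\nu\in\mathcal P}\Big|\Big\langle\int U\,d\nu,\,v'\Big\rangle\Big|\le2\sqrt{V(H+1)} .
\]
\end{Lem}

\begin{proof}
Put $\zeta=|\ip U{v'}|/|U|$, with $\zeta=0$ where $U=0$. Where $U\neq0$, $\zeta^2$ is a convex combination of two $\chi^2_1$ variables, so $\E e^{\zeta^2/4}\le\sqrt2$. The Cauchy--Schwarz and Donsker--Varadhan inequalities give
\[
\Big|\int\ip U{v'}d\nu\Big|^2\le V\int\zeta^2d\nu\le4V\Big(H+\log\int e^{\zeta^2/4}d\nu_0\Big).
\]
The right side does not depend on $\nu$. Take expectations and apply Jensen's inequality.
\end{proof}

The third lemma is where non-commutativity enters. It concerns the pattern $(x,y,xy,yx)$, whose equidistribution in quasirandom groups was proved by Bergelson and Tao \cite{BT} and by Austin \cite{Austin}. As in \cite{Austin} we argue by the Cauchy--Schwarz inequality. Since $SO(3)$ has representations of small dimension, these must be treated separately.

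\begin{Lem}\label{lem:mix}
Let $\psi$ be real and continuous on $G$, and suppose that
\begin{equation}\label{eq:conj}
\int\Big|\int f(z)\psi(uzu^{-1})\,dz\Big|^2du\le\eta^2\|f\|_2^2\qquad\text{for all }f\in L^2(G).
\end{equation}
Then, for $|h|,|h'|\le1$, $\phi\in L^2(G)$ and $B\ge1$,
\[
\Big|\iint h(x)h'(y)\psi(xy)\phi(yx)\,dx\,dy\Big|^2\le\|\phi\|_2^2\big(B^{-1/2}\|\psi\|_4^2+B\eta\|\psi\|_2\big).
\]
\end{Lem}

\begin{proof}
Substitute $z=yx$ and apply the Cauchy--Schwarz inequality in $z$. The left side is at most $\|\phi\|_2^2$ times
\[
\int\Big|\int h(x)h'(zx^{-1})\psi(xzx^{-1})\,dx\Big|^2dz .
\]
Expand the square, call the two inner variables $x$ and $ux$, and return to $y=zx^{-1}$. With $\Psi_u(z)=\psi(z)\psi(uzu^{-1})$, the last display equals
\[
\int\iint h(x)\overline{h(ux)}\;h'(y)\overline{h'(yu^{-1})}\;\Psi_u(xy)\,dx\,dy\,du .
\]
This is at most $\int\sup_\ell\|\widehat\Psi_u(\ell)\|_\op\,du$, because the supremum is the norm of convolution by $\Psi_u$ on $L^2(G)$.

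If $d_\ell\ge B$, then \eqref{eq:schur} gives $\|\widehat\Psi_u(\ell)\|_\op\le B^{-1/2}\|\Psi_u\|_2\le B^{-1/2}\|\psi\|_4^2$. For the other $\ell$, apply \eqref{eq:conj} to the product of $\psi$ with each entry of $D_\ell$. Since $\|D_\ell(z)\|_\HS^2=d_\ell$, we get
\[
\int\sum_{d_\ell<B}\|\widehat\Psi_u(\ell)\|_\HS^2\,du\le\eta^2\|\psi\|_2^2\sum_{d_\ell<B}d_\ell\le B^2\eta^2\|\psi\|_2^2 .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:clt}}\label{app:clt}

We first describe the idea for a unit vector $a$ in one multipole of dimension $d$. The uniform fluctuations of $F(a,w)$ in $w$ are controlled by the Gaussian width of the set of gradients $\{\nabla_wF(a,w)\}_a$. These gradients have length at most $d^{-1/2}$, which only gives a width of order one.

We add to $a$ a Gaussian noise of large total variance $\kappa$, and correct for it exactly by a factor of order $e^{\kappa/2}$. The main estimate, Lemma \ref{lem:grad}, shows that the corrected gradient still has length $O(d^{-1/2})$ in mean square, as long as $\kappa$ is a small multiple of $\log d$. The noisy law has relative entropy $O(d/\kappa)$ with respect to pure noise. Lemma \ref{lem:entropy} then gives width $O(\kappa^{-1/2})$. To treat many multipoles, we group them by the size of $|a_\ell|^2/d_\ell$ and add one group at a time.

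\subsection{Smooth weights and profiles}

Let $v=(v_{\ell m})$ be independent standard Gaussians, and realize the signs as $\eps_{\ell m}=\operatorname{sign}v_{\ell m}$. Fix a smooth, odd, nondecreasing function $\omega$ with $\omega=1$ on $[1,\infty)$ and $\omega'\le2$. For $0<\delta\le1/2$ put
\[
w_{\ell m}=c_\delta\,\omega(v_{\ell m}/\delta),\qquad\text{with $c_\delta>0$ chosen so that }\E w_{\ell m}^2=1 .
\]
Since $\Prob(|v_{\ell m}|<\delta)\le0.8\,\delta$, we have $1\le c_\delta\le1+\delta$. The $w_{\ell m}$ are independent, symmetric and bounded by $2$, and the map $v\mapsto w$ is $4/\delta$-Lipschitz. Whittle's inequality \cite{Whittle} gives, for every real matrix $B$,
\begin{equation}\label{eq:whittle}
\E\big|\ip w{Bw}-\tr B\big|^4\le C\|B\|_\HS^4 .
\end{equation}

\begin{Def}
A \emph{$j$-profile} is a family of disjoint, possibly empty, finite sets of multipoles $\Lambda_1,\dots,\Lambda_j$ such that
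\[
d_\ell\ge2^{2k/3}\ \text{ for }\ell\in\Lambda_k,\qquad\sum_{k\le j}M_k\le j,\quad\text{where }M_k=4^{-k}\sum_{\ell\in\Lambda_k}d_\ell .
\]
An array $a$ supported on their union is \emph{adapted} if $|a_\ell|^2\le4^{-k}d_\ell$ for $\ell\in\Lambda_k$. In that case $|a|^2\le j$. We put
\[
\lambda=j^{-2}+\sum_{k\le j}2^{k-j}M_k ,
\]
and write $\E_j$ for the expectation over the weights indexed by $\Lambda_j$ only.
\end{Def}

\begin{Prop}\label{prop:level}
Let $j$ exceed an absolute constant, and let $0<\delta\le1/2$. With probability at least $1-e^{-2^j}$, simultaneously for all $j$-profiles and all adapted $a$,
\[
|F(a,w)-\E_jF(a,w)|\le\frac{C\lambda}{\delta\sqrt j}.
\]
\end{Prop}

\subsection{The gradient estimate}

Fix a $j$-profile with $\Lambda_j\ne\emptyset$; otherwise there is nothing to prove. Let $\Lambda^+$ be the union of the $\Lambda_k$ with $k>3j/4$, and let $\Lambda^-$ be the union of the others. In this subsection all arrays are restricted to $\Lambda^+$, and $\Pi$ is the projection onto $\cH_{\Lambda_j}$. Put
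\[
\rho=2^{-j},\qquad d_*=2^{j/2},\qquad\kappa=j/200,
\]
so that $d_\ell\ge d_*$ on $\Lambda^+$. For $\ell\in\Lambda_k\cap\Lambda^+$ let $\tau_\ell=\kappa2^{-k-j}/\lambda$. Let $Q$ act on the $\ell$-th component as multiplication by $\tau_\ell$, and let $\tau$ be the common value of $\tau_\ell$ on $\Lambda_j$. The operator $Q$ commutes with $D(g)$. From $\sum_{\Lambda_k}d_\ell=4^kM_k$ and $\lambda\ge j^{-2}$ we get, for adapted $a$,
\begin{equation}\label{eq:Q}
\tr Q\le\kappa,\qquad\tau\le j^3\rho^2,\qquad\|Q\|_\HS\le j^4\rho,\qquad\ip a{Q^{-1}a}\le4^j\lambda^2/\kappa .
\end{equation}

For a measurable function $h_0$ of modulus one, define
\[
F_{h_0}(b,w)=\int h_0\,e^{iX_{b,w}}\,dg,\qquad
U(h_0,b,w)=\Pi\,\nabla_w\Big[e^{\ip w{Qw}/2}F_{h_0}(b,w)\Big].
\]
Let $\E_b$ denote integration over $b\sim\mathcal N(a,Q)$. Since $\E_be^{iX_{b,w}}=e^{iX_{a,w}-\ip w{Qw}/2}$, we have
\begin{equation}\label{eq:unbiased}
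\E_bU(h_0,b,w)=\Pi\,\nabla_wF_{h_0}(a,w).
\end{equation}

\begin{Lem}\label{lem:grad}
There is a function $V(w)$, determined by the profile, such that $\E V(w)\le C\rho^2$ and
\[
\E_b|U(h_0,b,w)|^2\le V(w)\qquad\text{for all adapted $a$ and all $h_0$.}
\]
\end{Lem}

\begin{proof}
\emph{Step 1: an exact formula.} Write $z=gg'^{-1}$. A Gaussian integration gives, for any arrays $w,w'$,
\begin{multline*}
e^{(\ip w{Qw}+\ip{w'}{Qw'})/2}\,\E_b\Big[F_{h_0}(b,w)\overline{F_{h_0}(b,w')}\Big]\\
=\iint h_0(g)\overline{h_0(g')}\exp\Big(iX_{a,w}(g)-iX_{a,w'}(g')+\ip w{QD(z)w'}\Big)\,dg\,dg' .
\end{multline*}
Apply $\sum_{\ell\in\Lambda_j}\sum_m\partial_{w_{\ell m}}\partial_{w'_{\ell m}}$ and set $w'=w$. To state the result, put
\begin{gather*}
h=h_0e^{iX_{a,w}},\qquad a_\circ=\Pi a,\qquad w_\circ=\Pi w,\qquad\chi=\sum_{\ell\in\Lambda_j}\chi_\ell,\\
\psi(x)=\ip w{QD(x)w},\qquad\phi(x)=\ip{a_\circ}{D(x)a_\circ},\\
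J[K]=\iint h(g)\overline{h(g')}K(g,g')\,dg\,dg' .
\end{gather*}
Then, with $\psi$ evaluated at $z$,
\begin{equation}\label{eq:exact}
\E_b|U|^2=J\big[e^{\psi}(K_1+K_2+K_3+K_4)\big],
\end{equation}
where
\begin{gather*}
K_1=\phi(g'^{-1}g),\qquad K_2=\tau\chi(z),\qquad K_4=\tau^2\ip{w_\circ}{D(z^2)w_\circ},\\
K_3=i\tau\ip{D(g)a_\circ}{D(z)^{\top}w_\circ}-i\tau\ip{D(g')a_\circ}{D(z)w_\circ}.
\end{gather*}
By \eqref{eq:bessel}, $J[K_1]=|\widehat h\,a_\circ|^2\le\rho^2$.

Call a term \emph{negligible} if its modulus is bounded by a function of $w$ that does not depend on $a$ or $h_0$ and has expectation at most
\[
Cj^Ce^{5\kappa}d_*^{-1/12}\rho^2=Cj^Ce^{j/40}2^{-j/24}\rho^2 .
\]
This is $O(\rho^2)$, because $1/40<(\log2)/24$. It remains to show that $\E_b|U|^2-J[K_1]$ is negligible.

\emph{Step 2: norm bounds.} Split $\psi=\psi_0+\psi_1$, where $\psi_0=\E\psi=\sum_\ell\tau_\ell\chi_\ell$. We use $|w_\ell|^2\le4d_\ell$ and $|a_\circ|^2\le j$. Together with \eqref{eq:schur}, \eqref{eq:whittle} and \eqref{eq:Q}, these give
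\begin{equation}\label{eq:norms}
\begin{gathered}
|\psi|\le4\kappa,\qquad|\psi_1|\le5\kappa,\qquad\|\psi\|_2\le4j^4\rho,\qquad\|\phi\|_2\le\sqrt j\,\rho,\\
\|\psi_0\|_2=\Big(\sum_\ell\tau_\ell^2\Big)^{1/2}\le d_*^{-1/2}j^4\rho,\qquad\E\|\psi_1\|_4^4\le C(j^4\rho)^4 .
\end{gathered}
\end{equation}

\emph{Step 3: the terms $K_2$ and $K_3$.} First, $J[K_2]=\tau\sum_{\ell\in\Lambda_j}\|\widehat h(\ell)\|_\HS^2\le\tau/d_*$. The two halves of $K_3$ give complex conjugate contributions to $J[K_3]$. In the first half write $D(z)^{\top}=D(g')D(g)^{\top}$ and integrate over $g'$. By \eqref{eq:schur},
\[
|J[K_3]|\le2\tau|a_\circ|\Big(\int|\widehat h\,D(g)^{\top}w_\circ|^2dg\Big)^{1/2}\le4\tau\sqrt{j/d_*}.
\]
Next, $\#\Lambda_j\le j\rho^{-2}/d_*$. So, in $L^2(G\times G)$,
\[
\|K_2\|_2=\tau\sqrt{\#\Lambda_j}\le\tau\sqrt j\,\rho^{-1}d_*^{-1/2},\qquad\|K_3\|_2\le4\tau\sqrt j\le4\tau\sqrt j\,\rho^{-1}d_*^{-1/2}.
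\]
It follows that
\[
\big|J[(e^\psi-1)(K_2+K_3)]\big|\le e^{4\kappa}\|\psi\|_2\,\|K_2+K_3\|_2\le Cj^Ce^{4\kappa}d_*^{-1/2}\rho^2 .
\]
Hence $J[e^\psi(K_2+K_3)]$ is negligible.

\emph{Step 4: the term $K_4$.} If $z$ has rotation angle $\vartheta$, then $\chi_\ell(z^2)=\sin(d_\ell\vartheta)/\sin\vartheta$. Its modulus is at most $(d_\ell/\sin\vartheta)^{1/2}$, so $\int|\chi_\ell(z^2)|\,dz\le C\sqrt{d_\ell}$. By \eqref{eq:whittle} and $\tau\sum_{\Lambda_j}d_\ell\le\kappa$,
\[
\E\iint|K_4|\,dg\,dg'\le C\tau^2\sum_{\ell\in\Lambda_j}\sqrt{d_\ell}\le C\tau\kappa\,d_*^{-1/2}.
\]
Hence $J[e^\psi K_4]$ is negligible.

\emph{Step 5: the term $(e^\psi-1)K_1$.} We have $|e^\psi-1-\psi_1|\le e^{5\kappa}(|\psi_0|+\psi_1^2)$. Both $z$ and $g'^{-1}g$ are Haar distributed, so
\[
\big|J[(e^\psi-1-\psi_1)K_1]\big|\le e^{5\kappa}\big(\|\psi_0\|_2+\|\psi_1\|_4^2\big)\|\phi\|_2 .
\]
This is negligible by \eqref{eq:norms}.

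The last term is $J[\psi_1K_1]$. With $x=g$ and $y=g'^{-1}$, it has the form considered in Lemma \ref{lem:mix}. To check \eqref{eq:conj}, note that
\[
\int f(z)\psi(uzu^{-1})\,dz=\sum_\ell\tau_\ell\big\langle D_\ell(u)^{\top}w_\ell,\ \widehat f(\ell)D_\ell(u)^{\top}w_\ell\big\rangle .
\]
By \eqref{eq:schur}, the norm of this expression in $L^2(du)$ is at most
\[
\sum_\ell\tau_\ell|w_\ell|^2d_\ell^{-1/2}\|\widehat f(\ell)\|_\HS\le4\sum_\ell\tau_\ell\,d_\ell^{1/2}\|\widehat f(\ell)\|_\HS\le4\|\psi_0\|_2\|f\|_2 .
\]
So $\psi_1=\psi-\psi_0$ satisfies \eqref{eq:conj} with $\eta=5\|\psi_0\|_2$. Lemma \ref{lem:mix} with $B=d_*^{1/3}$ gives
\[
|J[\psi_1K_1]|\le\sqrt j\,\rho\,\Big(d_*^{-1/6}\|\psi_1\|_4^2+5d_*^{1/3}\|\psi_0\|_2\|\psi_1\|_2\Big)^{1/2}.
\]
By \eqref{eq:norms}, the right side has expectation at most $Cj^Cd_*^{-1/12}\rho^2$. This term is negligible too.
\end{proof}

\subsection{Proof of Proposition \ref{prop:level}}

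Fix a profile and condition on the weights indexed by $\Lambda^-$. Write an adapted array as $a=a^-+a^+$, according to $\Lambda^-$ and $\Lambda^+$. The space $\cH_{\Lambda^-}$ has dimension at most $j2^{3j/2}$. Its ball of radius $\sqrt j$ therefore has a $2^{-j}$-net with at most $\exp(Cj^22^{3j/2})$ points. Let $\mathcal B$ be the set of functions $e^{iX_{a',w}}$ with $a'$ in this net, and put
\[
\Delta=\sup_{h_0\in\mathcal B}\ \sup_{a^+\text{ adapted}}\big|F_{h_0}(a^+,w)-\E_jF_{h_0}(a^+,w)\big| .
\]
Since $\|X_{a^--a',w}\|_2\le2|a^--a'|$, every adapted $a$ satisfies
\begin{equation}\label{eq:net}
|F(a,w)-\E_jF(a,w)|\le\Delta+4\cdot2^{-j}.
\end{equation}

We use the Maurey--Pisier inequality \cite[Theorem 2.2]{Pisier}. It states that, for independent standard Gaussian vectors $v,v'$ and a family of smooth, uniformly Lipschitz functions $f_\alpha$,
\[
\E\sup_\alpha|f_\alpha(v)-\E f_\alpha(v)|\le\frac\pi2\,\E\sup_\alpha|\ip{\nabla f_\alpha(v)}{v'}| .
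\]
Apply it to the coordinates of $v$ indexed by $\Lambda_j$. By the chain rule and \eqref{eq:unbiased}, the gradient is $\E_b[\Omega\,U(h_0,b,w)]$. Here $\Omega$ is a diagonal matrix that depends only on $v$ and has norm at most $4/\delta$.

For fixed $v$, apply Lemma \ref{lem:entropy} to the map $(h_0,b)\mapsto\Omega\,U(h_0,b,w)$, which does not depend on $a^+$. Let $\nu_0$ be the product of the uniform law on $\mathcal B$ with $\mathcal N(0,Q)$. Let $\nu$ range over the products of a point mass on $\mathcal B$ with $\mathcal N(a^+,Q)$. By \eqref{eq:Q},
\[
\mathrm{KL}(\nu\|\nu_0)=\log\#\mathcal B+\tfrac12\ip{a^+}{Q^{-1}a^+}\le Cj^22^{3j/2}+C4^j\lambda^2/j .
\]
Lemma \ref{lem:grad} now bounds the conditional expectation of $\Delta$:
\[
\E\Delta\le\frac C\delta\,2^{-j}\Big(j2^{3j/4}+\frac{2^j\lambda}{\sqrt j}\Big)\le\frac{C\lambda}{\delta\sqrt j},
\]
where we used $\lambda\ge j^{-2}$.

By \eqref{eq:bessel}, $F_{h_0}(a^+,\cdot)$ is $2^{-3j/4}$-Lipschitz. Hence $\Delta$ is $8\delta^{-1}2^{-3j/4}$-Lipschitz in the coordinates of $v$ indexed by $\Lambda^+$. Gaussian concentration gives
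\begin{equation}\label{eq:conc}
\Prob\big(\Delta>\E\Delta+\delta^{-1}2^{-j/8}\big)\le\exp\big(-2^{5j/4}/128\big).
\end{equation}

Finally we count profiles. The dimensions $d_\ell$, $\ell\in\Lambda_k$, are distinct odd numbers with sum at most $j4^j$. So $\Lambda_k$ has at most $\sqrt j\,2^j$ elements, each at most $j4^j$, and there are at most $\exp(Cj^32^j)$ profiles. Take a union bound in \eqref{eq:conc} and use \eqref{eq:net}. Since $2^{-j/8}\le C\lambda/\sqrt j$, the proposition follows.\qed

\subsection{Proof of parts (I) and (II)}

Let $L$ be large, and set $\delta=(\log L)^{-1/3}$ and $j_0=\lceil\frac14\log_2L\rceil$. Outside an event of probability at most $2e^{-L^{1/4}}$, the conclusion of Proposition \ref{prop:level} holds for all $j\ge j_0$. Moreover,
\[
(\eps_{\ell m}-w_{\ell m})^2\le\delta^2+\mathbf 1_{\{|v_{\ell m}|<\delta\}} .
\]
By Hoeffding's inequality, outside an event of probability at most $\sum_{\ell\ge L}e^{-2\delta^2d_\ell}\le e^{-\sqrt L}$,
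\begin{equation}\label{eq:close}
|\eps_\ell-w_\ell|^2\le3\delta d_\ell\qquad\text{for all }\ell\ge L .
\end{equation}
These probabilities are summable in $L$. By the Borel--Cantelli lemma, it suffices to prove (II) at $L$ when neither exceptional event occurs.

Let $a\in\cH_{\ge L}$. We may assume $|a|^2\le\sqrt{\log L}$, since otherwise (II) is trivial. By \eqref{eq:schur} and \eqref{eq:close},
\begin{equation}\label{eq:signs}
|F(a,\eps)-F(a,w)|\le\sqrt{3\delta}\,|a| .
\end{equation}
Delete the components with $|a_\ell|^2\le d_\ell^{-2}$. Their total squared norm is at most $1/L$, so this changes $F(a,w)$ and $e^{-|a|^2/2}$ by at most $CL^{-1/2}$. Place each remaining $\ell$ in the set $\Lambda_k$ for which
\[
4^{-k-1}d_\ell<|a_\ell|^2\le4^{-k}d_\ell .
\]
The right inequality gives $d_\ell^3>4^k$. The left one gives $k\ge j_0$ and $\sum_kM_k\le4|a|^2\le j_0$ for large $L$. Hence, for every $j\ge j_0$, the sets $\Lambda_1,\dots,\Lambda_j$ form a $j$-profile, and the restriction $a_{\le j}$ of $a$ to their union is adapted. The corresponding values $\lambda_j$ of $\lambda$ satisfy
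\[
\sum_{j\ge j_0}\lambda_j\le2+2\sum_kM_k\le2+8|a|^2 .
\]

The weights are symmetric and bounded, with variance one. So $|\E e^{ixw_{\ell m}}-e^{-x^2/2}|\le Cx^4$ for all real $x$. By independence and Lemma \ref{lem:spread},
\[
\Big|\E_jF(a_{\le j},w)-e^{-\frac12\sum_{\ell\in\Lambda_j}|a_\ell|^2}F(a_{\le j-1},w)\Big|\le CL^{-1/3}\sum_{\ell\in\Lambda_j}|a_\ell|^4 .
\]
Combine this with Proposition \ref{prop:level} and sum over $j$, starting from $a_{\le j_0-1}=0$. Restoring the deleted components, we obtain
\[
\big|F(a,w)-e^{-|a|^2/2}\big|\le\frac{C(1+|a|^2)}{\delta\sqrt{\log L}}+CL^{-1/3}\log L .
\]
With \eqref{eq:signs} and our choice of $\delta$, this proves (II).

For (I), by \eqref{eq:orbit} it suffices to consider the law of $X_{a,\eps}$ under $dg$ for a unit vector $a\in\cH_{\ge L}$. This law has mean zero and variance one. Put $\eta_L=(\log L)^{-1/6}$. Then
\[
|F(ta,\eps)-e^{-t^2/2}|\le\min\{t^2,\ C\eta_L(1+t^2)\}.
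\]
Esseen's smoothing inequality on $[-R,R]$ bounds the Kolmogorov distance by $C\eta_L(\log(1/\eta_L)+R^2)+C/R$. Take $R=\eta_L^{-1/3}$.\qed

\subsection{Proof of part (III)}

We first treat a unit vector $a$ supported on one block $L\le\ell<2L$, where $L=2^i$ is large. Write $X=X_{a,\eps}$ and $I(y)=\int X^2\mathbf 1_{\{|X|>y\}}\,dg$.

\emph{Moderate values.} Let $y\ge3$ and $t=3/y$. The function $x^2/2-(1-\cos tx)/t^2$ is nonnegative, and it is at least $x^2/4$ for $|x|>y$. Integrating it against the law of $X$ and using (II), we get $I(y)\le C(y^{-2}+\eta_Ly^2)$. Since $I$ is nonincreasing and bounded by one,
\begin{equation}\label{eq:moderate}
I(y)\le C\big(y^{-2}+\eta_L^{1/2}\big)\qquad\text{for all }y\ge1 .
\end{equation}

\emph{Large values.} Let $\mathcal A$ be the set of matrices $\widehat h^{\top}$, restricted to the block, where $h$ is real, $\|h\|_1\le1$ and $\|h\|_2\le\sqrt L$. This set is symmetric, and its elements have operator norm and Hilbert--Schmidt norm at most one. For such a set, the theorem of Krahmer, Mendelson and Rauhut \cite[Theorem 1.4 and (2.1)]{KMR} gives
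\[
\E\sup_{A\in\mathcal A}|A\eps|^2\le C\Big(1+\int_0^1\sqrt{\log n(s)}\,ds\Big)^2,
\]
where $n(s)$ is the covering number of $\mathcal A$ at radius $s$ in operator norm.

We bound $n(s)$ by Maurey's empirical method, as in \cite{KMR}. Each $A\in\mathcal A$ is the mean of a random matrix with values in $\{0\}\cup\{\pm D(g)^{\top}\}$. By the matrix Hoeffding inequality, $A$ lies within $s/2$ of an average of $Cs^{-2}\log L$ such matrices. On the block, $g\mapsto D(g)$ is $2L$-Lipschitz for the angular distance on $G$. Discretizing $G$ gives $\log n(s)\le Cs^{-2}\log^2L$ for $s\ge L^{-2}$. For smaller $s$ we use the volume bound $\log n(s)\le CL^3\log(3/s)$. The integral is therefore at most $C\log^2L$.

Put $y_L=\log^3L$. By Markov's inequality, $\Prob(\sup_{\mathcal A}|A\eps|>y_L)\le C/i^2$. So almost surely, for all large $i$, all unit vectors $a$ in the block and all real $h$,
\[
\Big|\int hX\,dg\Big|\le y_L\max\big\{\|h\|_1,\ L^{-1/2}\|h\|_2\big\}.
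\]
Take $h=X\mathbf 1_{\{|X|>2y_L\}}$. Then $\int hX\,dg=\|h\|_2^2=I(2y_L)$ and $\|h\|_1\le I(2y_L)/(2y_L)$. It follows that
\begin{equation}\label{eq:large}
I(2y_L)\le y_L^2/L .
\end{equation}

\emph{Conclusion.} We have $|X|\le2L$. Let $\alpha=1/36$, so that $\eta_L^{1/2}y_L^\alpha=1$. By \eqref{eq:moderate} and \eqref{eq:large},
\[
\|X\|_{2+\alpha}^{2+\alpha}=\int_0^{2L}\alpha y^{\alpha-1}I(y)\,dy\le C+C\eta_L^{1/2}y_L^\alpha+(2L)^\alpha y_L^2/L\le C .
\]
This proves (III) on all but finitely many blocks. On the remaining blocks, and for $\ell=0$, it holds by finite dimensionality.

To add the blocks we use the following Littlewood--Paley inequality on $G$. If $2\le p<\infty$ and $f_i$ is a combination of entries of the $D_\ell$ with $2^i\le\ell<2^{i+1}$, then
\[
\Big\|\sum_if_i\Big\|_p\le C_p\Big(\sum_i\|f_i\|_p^2\Big)^{1/2}.
\]
It follows from the H\"ormander multiplier theorem on compact manifolds \cite{SS}, applied to even and odd $i$ separately, and from Khintchine's inequality. Applying it to the blocks of $X_{a,\eps}$ proves (III).\qed

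\section{Proofs of Corollary \ref{cor:gram} and Theorems \ref{thm:null} and \ref{thm:alt}}\label{app:cusum}

In this appendix constants may depend on $\eps$, $K$, $\overline r$ and $f$.

\begin{proof}[Proof of Corollary \ref{cor:gram}]
By the Cram\'er--Wold device and polarization, it suffices to take $k=1$. Let $\xi$ be standard Gaussian and independent of $b$. By Theorem \ref{thm:clt}(I), the Kolmogorov distance between the laws of $\ip b\eps$ and $|b|\xi$ tends to zero. Now $|b|\xi$ converges to $\mathcal N(0,\Sigma)$ if and only if $\E e^{-t^2|b|^2/2}\to e^{-t^2\Sigma/2}$ for all $t$. By the continuity theorem for Laplace transforms, this holds if and only if $|b|^2\to\Sigma$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:null}]
Under $H_0$ the family $(S_k)_{k\le N}$ is isotropic. The quantities $\widehat\sigma$ and $\widehat c_{1-\gamma}$ are rotation invariant functions of it.

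(I) Consider deterministic $b_1,\dots,b_N\in\cH_{\ge L}$, not all zero. We claim that the Kolmogorov distance between the laws of $\max_k|X_{b_k,\eps}|$ and $\max_k|\ip{b_k}\zeta|$ tends to zero as $L\to\infty$, uniformly in the $b_k$.

Take any sequence of such families, scaled so that $\max_k|b_k|=1$. Along a subsequence the Gram matrices converge to some $\Sigma\ne0$. By Theorem \ref{thm:clt}(II), both vectors then converge in law to $\mathcal N(0,\Sigma)$. The maximum modulus of the limit has no atoms, so P\'olya's theorem gives uniform convergence of the distribution functions. This proves the claim. Part (I) follows by conditioning on $\mathcal I$ and using \eqref{eq:orbit}.

(II) Apply Corollary \ref{cor:gram} to $b_i=S_{[Ns_i]}/(\widehat\sigma\sqrt N)$.

(III) Put
\[
P(s)=\frac1{\sigma\sqrt N}\sum_{t\le Ns}a(t),\qquad B_N(s)=\ip{P(s)}\eps .
\]
By Assumption \ref{as:gram}, $\ip{P(s)}{P(s')}$ has mean tending to $s\wedge s'$ and variance at most $\eta+K/N$. By Corollary \ref{cor:gram}, the finite-dimensional distributions of $B_N$ converge to those of Brownian motion.

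The same assumption gives $\E|\sum_{t\in I}a(t)|^4\le C\sigma^4|I|^2$ for every interval $I$. By \eqref{eq:orbit} and Theorem \ref{thm:clt}(III),
\[
\E|B_N(s_2)-B_N(s_1)|^p\le C\,\E|P(s_2)-P(s_1)|^p\le C\Big(\frac{[Ns_2]-[Ns_1]}N\Big)^{p/2}.
\]
For $s_1\le s\le s_2$, the Cauchy--Schwarz inequality then gives
\[
\E\Big[|B_N(s)-B_N(s_1)|^{p/2}\,|B_N(s_2)-B_N(s)|^{p/2}\Big]\le C(s_2-s_1)^{p/2},
\]
because the left side vanishes when $s_2-s_1<1/N$. Since $p>2$, \cite[Theorem 13.5]{Bill} shows that $B_N$ converges weakly to Brownian motion.

It remains to treat $\widehat\sigma$. For a sequence $x(1),\dots,x(N)$, extended by zero, define the norm
\[
\|x\|_*^2=\frac1{N(q_N+1)}\sum_{n\in\mathbb Z}\Big|\sum_{t=n}^{n+q_N}x(t)\Big|^2 .
\]
Expanding the square shows that
\begin{equation}\label{eq:bartlett}
\widehat\sigma=\|\beta-\widehat\mu\|_*,\qquad\|x\|_*\le\sqrt{q_N+1}\,\max_t|x(t)| .
\end{equation}
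By Assumption \ref{as:gram}, $\|a\|_*^2/\sigma^2$ has mean tending to one and variance at most $\eta+K/N$. The time average $\overline a$ satisfies $\E|\overline a|^2\le C\sigma^2/N$. Since $q_N=o(N)$, the triangle inequality and \eqref{eq:bartlett} give $\widehat\sigma/\sigma\to1$ in probability. Therefore
\[
A_N(s)=\frac\sigma{\widehat\sigma}\Big(B_N(s)-\frac{[Ns]}NB_N(1)\Big)\Longrightarrow W(s).
\]
For disjoint windows, the arrays $P(s)$ belonging to different windows are orthogonal. The joint Gram matrix is block diagonal, so Corollary \ref{cor:gram} gives independent limits.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alt}]
Let $B_N$ be defined from the noise as above, and put $\xi_N=X_{u,\eps}(g_0)$. This variable is independent of $B_N$, and it converges in law to $\xi$ by Theorem \ref{thm:clt}(I). The Riemann sums of $f$ converge uniformly, so, uniformly in $s$,
\[
\frac{\widehat\sigma}\sigma A_N(s)=B_N(s)-\frac{[Ns]}NB_N(1)+\sqrt N\theta_N\,\xi_N\big(f^\circ(s)+o(1)\big).
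\]
By \eqref{eq:bartlett} and the triangle inequality,
\[
\widehat\sigma/\sigma=1+o_\Prob(1)+O(\theta_N\sqrt{q_N}).
\]
In case (I) we have $\theta_N\sqrt{q_N}\to0$, and the claim follows. In case (II) the ratio $\sqrt N\theta_N/(1+\theta_N\sqrt{q_N})$ diverges. Since $\xi\neq0$ almost surely and $\sup|f^\circ|>0$, we conclude that $\sup_s|A_N(s)|\to\infty$ in probability.
\end{proof}

\end{document}
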